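\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{pro}{Property}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{exam}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}_{m,n}}
\newcommand{\Sym}{{\rm Sym}_{m,n}}
\newcommand{\SA}{S_{\mathcal{A}}}
\newcommand{\SOL}{{\rm SOL}}
\newcommand{\TCP}{{\rm TCP}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\inte}{{\rm int}}
\newcommand{\cl}{{\rm cl}}
\newcommand{\ba}{{\bf a}}
\newcommand{\bb}{{\bf b}}
\newcommand{\be}{{\bf e}}
\newcommand{\bp}{{\bf p}}
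\newcommand{\bq}{{\bf q}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bo}{{\bf 0}}

\begin{document}

\title{On the solvability of copositive tensor complementarity problems without closedness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A {\it tensor complementarity problem} (TCP) with a copositive tensor is known to be solvable for every vector in the dual cone of the homogeneous solution set, provided that the complementary cones, or at least their union, are closed. In this paper, we determine how far this proviso can be removed. We first show that closedness is needed only on certain critical faces. Symmetric third-order tensors and Z-tensors have no such faces, so for them copositivity alone suffices. For symmetric tensors of order $m\geq4$ and dimension $n\geq3$, over the nonnegative orthant or any semialgebraic proper cone, we prove that the conclusion fails on a set of codimension exactly $2\lceil m/2\rceil-1$. In comparison, the closedness hypothesis fails already in codimension two on the orthant. We also find all cones and orders for which there is no exception. Finally, outside a set of the same codimension $2\lceil m/2\rceil-1$, solvability at the nontrivial vectors of the dual cone survives all small perturbations, including those that destroy copositivity.
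\end{abstract}

\section{Introduction}\label{Introduction}

Existence theory is one of the oldest parts of the study of {\it complementarity problems}, and the monographs \cite{CPS92,FP03} give full accounts of it. A basic result for the {\it linear complementarity problem} (LCP) says that a copositive matrix gives a solvable problem for every $\bq$ in the dual cone of the solution set of the homogeneous problem \cite[Theorem 3.8.6]{CPS92}.

The {\it tensor complementarity problem} (TCP) replaces the matrix by a tensor $\A$. Its solvability has been examined for many structured tensors, among them positive definite and strictly copositive tensors \cite{CQW16}, semi-positive tensors \cite{SQ16}, Z-tensors \cite{GLQX15} and P-tensors \cite{BHW16}. Write $\SA$ for the solution set of the homogeneous problem and $\SA^*$ for its dual cone. For a copositive tensor, a theorem of Gowda and Pang \cite{GP92} gives a nonempty compact solution set when $\bq$ is interior to $\SA^*$. Yu, Ling and He \cite[Theorem 4.1]{YLH} obtained solvability on the whole of $\SA^*$ by assuming that all complementary cones of $\A$ are closed. Gowda \cite[Corollary 7.3]{G17} assumed only that their union, the set of solvable vectors $\bq$, is closed, and pointed out that this is not automatic for tensors. The theory was later carried over to weakly homogeneous and polynomial variational inequalities by Gowda and Sossa \cite{GS19}, Ma, Zheng and Huang \cite{MZH20} and Hieu \cite{H20}.

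As far as we are aware, the general results for copositive tensors all either keep $\bq$ in the interior of $\SA^*$ or reach the boundary by assuming closedness. This leaves three questions: i) when does copositivity alone give solvability on $\SA^*$? ii) when it does not, how large is the set of exceptions? iii) can solvability at a boundary point of $\SA^*$ be stable?

In this paper, we answer these questions as follows. Theorem \ref{ThmFace} contains the two results of \cite{YLH,G17} just quoted and needs closedness only on what we call critical faces. It removes the assumption entirely for symmetric third-order tensors and for Z-tensors of every order, and adds a uniform bound on solutions. For symmetric tensors over an arbitrary proper cone, Theorem \ref{ThmFlat} replaces closedness by a local growth condition. This leads to our main result, Theorem \ref{ThmCodim}: for order $m\geq4$, dimension $n\geq3$ and a semialgebraic cone, the symmetric exceptions have codimension exactly $2\lceil m/2\rceil-1$. Thus they become rarer as the order grows, whereas the hypotheses of \cite{YLH,G17} fail in codimension two for every $m\geq3$ (Example \ref{ExNotClosed}). Without symmetry, the exceptions on the orthant have codimension exactly two. Theorem \ref{ThmClass} lists all cases without exceptions, and Theorem \ref{ThmStab} answers the third question affirmatively.

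Section \ref{Model} fixes the model and the notation. Section \ref{Prelim} introduces critical faces and flat zeros. The existence theorems are proved in Section \ref{Existence}, and the results on the exceptional set and on stability in Section \ref{Top}. Section \ref{Con} concludes.

\section{The Model and Notation}\label{Model}

Let $m\geq2$. We write $\T$ for the space of real tensors $\A=(a_{i_1\ldots i_m})$ of order $m$ and dimension $n$, with the Frobenius norm $\|\cdot\|_F$. The symmetric tensors form a subspace $\Sym$ of dimension $N:=\binom{n+m-1}{m}$. With $\A$ we associate the map $F(\bx):=\A\bx^{m-1}$ and the form $f(\bx):=\A\bx^m$, that is,
$$
F_i(\bx)=\sum_{i_2,\ldots,i_m=1}^n a_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m},\qquad f(\bx)=\bx^\top F(\bx).
$$
A symmetric tensor is determined by $f$ and satisfies $\nabla f=mF$. The unit coordinate vectors are $\be_1,\ldots,\be_n$. For $X\subseteq\R^n$, the dual cone is $X^*:=\{\by\mid \by^\top\bx\geq0~\forall\,\bx\in X\}$ and the orthogonal complement is $X^\perp$.

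Throughout, $K\subset\R^n$ is a {\it proper} cone: closed, convex, pointed and with nonempty interior. The problem $\TCP(K,\bq,\A)$ asks for $\bx$ such that
\begin{equation}\label{TCP}
\bx\in K,\qquad \bw:=F(\bx)+\bq\in K^*,\qquad \bx^\top\bw=0.
\end{equation}
Its solution set is $\SOL(K,\bq,\A)$, and we put
$$
\SA:=\SOL(K,\bo,\A),\qquad Q(K,\A):=\{\bq\mid\SOL(K,\bq,\A)\neq\emptyset\}.
$$
The set $\SA$ is a closed cone, and $\bq\in\inte(\SA^*)$ if and only if $\bq^\top\bu>0$ for all nonzero $\bu\in\SA$.

The tensor $\A$ is {\it $K$-copositive} if $f\geq0$ on $K$. We call it {\it exceptional} if it is $K$-copositive and $\SA^*\not\subseteq Q(K,\A)$. Let $E_m(K)\subseteq\T$ be the set of exceptional tensors, and let $E_m^s(K):=E_m(K)\cap\Sym$.

For an invertible matrix $P$, the substitution $\bx=P\bx'$ turns \eqref{TCP} into the problem with cone $P^{-1}K$, vector $P^\top\bq$ and map $P^\top F(P\bx')$. The induced linear automorphism of $\T$ preserves symmetry and carries $E_m(K)$ onto $E_m(P^{-1}K)$. Hence we may choose linear coordinates freely.

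\section{Definitions and Lemmas}\label{Prelim}

We start from the known result for interior vectors. It goes back to \cite[Theorem 2]{GP92}; for general cones see \cite[Theorem 4.1]{H20}.

\begin{lemma}\label{LemGP}
If $\A$ is $K$-copositive and $\bq\in\inte(\SA^*)$, then $\SOL(K,\bq,\A)$ is nonempty and compact.
\end{lemma}

\begin{pro}\label{ProZero}
Let $\A$ be $K$-copositive, $\bu\in K$ and $f(\bu)=0$. Then $\nabla f(\bu)\in K^*$ and $\bu^\top\nabla f(\bu)=0$. If $\A$ is also symmetric, then $\SA=\{\bu\in K\mid f(\bu)=0\}$.
\end{pro}

\begin{proof}
The first statement is the optimality condition at the minimizer $\bu$ of $f$ on $K$. The second follows from it and $\nabla f=mF$.
\end{proof}

When $K$ is polyhedral, the {\it complementary cone} of a face $G$ of $K$ is
$$
C_\A(G):=\{\bw-F(\bx)\mid \bx\in G,~\bw\in K^*\cap G^\perp\}.
$$
For $K=\R^n_+$ these are the $2^n$ complementary cones of \cite{YLH}. If $\bx$ solves \eqref{TCP} and $G$ is the smallest face containing $\bx$, then $\bx$ is in the relative interior of $G$, so $\bw\in G^\perp$. Therefore $Q(K,\A)=\bigcup_G C_\A(G)$.

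\begin{definition}\label{DefCrit}
Let $K$ be polyhedral. A face $G$ is {\it critical} for $\A$ if there exist a nonzero $\bu\in\SA\cap G$ with $F(\bu)\in G^\perp$ and a sequence $\{\bx^{(l)}\}\subset G$ converging to $\bu$ such that $\bu^\top F(\bx^{(l)})<0$ for all $l$.
\end{definition}

A critical face has dimension at least two, because $\bu^\top F(t\bu)=t^{m-1}f(\bu)=0$. The next lemma excludes critical faces for several classes. Recall that a {\it Z-tensor} is one whose entries other than the $a_{i\ldots i}$ are nonpositive.

\begin{lemma}\label{LemClasses}
Let $K$ be polyhedral and let $\A$ be $K$-copositive. No face is critical in each of the following cases:
\begin{itemize}
\item[\rm(a)] $m=2$;
\item[\rm(b)] $\A$ is symmetric and $m=3$;
\item[\rm(c)] $\A$ is symmetric and $n\leq2$;
\item[\rm(d)] $K=\R^n_+$ and $\A$ is a Z-tensor;
\item[\rm(e)] $F$ is monotone on $\R^n$.
\end{itemize}
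\end{lemma}

\begin{proof}
Take a face $G$ and a nonzero $\bu\in\SA\cap G$ with $F(\bu)\in G^\perp$. We show that $h(\bx):=\bu^\top F(\bx)$ is nonnegative for $\bx\in G$ near $\bu$. Note that
\begin{equation}\label{gradh}
\nabla f(\bu)=F(\bu)+\nabla h(\bu).
\end{equation}

(a) Here $h$ is linear, so \eqref{gradh} and Property \ref{ProZero} give $h(\bx)=\bx^\top\nabla f(\bu)\geq0$ on $G$.

(b) For $\bx\in G$ and $s>0$, we have $0\leq f(\bu+s\bx)=3s^2h(\bx)+s^3f(\bx)$. Divide by $s^2$ and let $s\downarrow0$.

(c) We may assume $n=2$ and $f\not\equiv0$. Complete $\bu$ to a basis $\{\bu,\bv\}$ and write $f(t\bu+s\bv)=\sum_{j=r}^m c_js^jt^{m-j}$ with $c_r\neq0$. Then $mh=\partial f/\partial t$. If $r=m$, this is zero. If $r<m$, then $\partial f/\partial t=(m-r+o(1))f$ as $(t,s)\to(1,0)$, which is nonnegative on $K$ near $\bu$.

(d) Let $\beta:=\{i\mid u_i>0\}$ and $\bz:=\sum_{i\notin\beta}\be_i$. Call an entry of $\A$ mixed if it has indices both inside and outside $\beta$. For $s>0$,
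$$
0\leq f(\bu+s\bz)=s^mf(\bz)+r(s),
$$
where $r$ collects the mixed entries and has degree at most $m-1$. Each nonzero mixed entry contributes a negative multiple of a power of $s$ to $r$. Letting $s\downarrow0$ shows that all mixed entries vanish. Hence $h$ depends only on the variables $y_i:=x_i/u_i$, $i\in\beta$. With $d:=m-1$, it has the form
$$
h=\sum_{i\in\beta}b_iy_i^d-\sum_{|\gamma|=d}c_\gamma\by^\gamma,\qquad c_\gamma\geq0,
$$
where $\gamma$ runs over multi-indices. Both $\nabla f(\bu)$ and $F(\bu)$ are nonnegative and orthogonal to $\bu$, so their components in $\beta$ vanish. By \eqref{gradh}, $db_i=\sum_\gamma\gamma_ic_\gamma$ for $i\in\beta$. The arithmetic--geometric mean inequality now gives
$$
h=\sum_\gamma c_\gamma\Big(\sum_{i\in\beta}\frac{\gamma_i}{d}\,y_i^d-\by^\gamma\Big)\geq0\quad\text{on }\R^n_+.
$$

(e) For $\bx\in G$ and every $t\in\R$, we have $0\leq(F(\bx)-F(t\bu))^\top(\bx-t\bu)=f(\bx)-th(\bx)$. Thus $h(\bx)=0$.
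\end{proof}

Our second notion applies to every proper cone.

\begin{definition}\label{DefFlat}
Let $\A$ be symmetric and $K$-copositive. A nonzero $\bu\in\SA$ is a {\it flat zero} if there is a sequence $\{\bx^{(l)}\}\subset K\setminus\SA$ converging to $\bu$ such that
$$
f(\bx^{(l)})=O\big(\dist(\bx^{(l)},\SA)^m\big).
$$
\end{definition}

In particular, $\bu$ is not flat if $f(\bx)\geq c\,\dist(\bx,\SA)^\theta$ on $K$ near $\bu$ for some $c>0$ and $0<\theta<m$. For $m\geq3$, quadratic growth is enough.

\begin{lemma}\label{LemLevel}
Let $\A$ be symmetric and $K$-copositive, and let $\bq\in\SA^*$ be orthogonal to no flat zero. Put
\begin{equation}\label{phi}
\phi(\bx):=\tfrac1m f(\bx)+\bq^\top\bx,\qquad L_\delta:=\{\bx\in K\mid\phi(\bx)\leq-\delta\}.
\end{equation}
Then $L_\delta$ is compact for every $\delta>0$.
\end{lemma}

\begin{proof}
The set is closed. Suppose that $\bx^{(l)}\in L_\delta$, $t_l:=\|\bx^{(l)}\|\to\infty$ and $\bv^{(l)}:=\bx^{(l)}/t_l\to\bu$. The numbers $\tau_l:=-\bq^\top\bx^{(l)}$ satisfy
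$$
\tau_l\geq\delta,\qquad f(\bx^{(l)})\leq m\tau_l\leq m\|\bq\|t_l.
$$
It follows that $f(\bu)=0$ and $\bq^\top\bu\leq0$. So $\bu\in\SA$ by Property \ref{ProZero}, and $\bq^\top\bu=0$. For each $\ba\in\SA$, we have $\tau_l/t_l\leq\bq^\top(\ba-\bv^{(l)})$. Hence $0<\tau_l/t_l\leq\|\bq\|\,\dist(\bv^{(l)},\SA)$. Consequently $\bv^{(l)}\notin\SA$ and
$$
f(\bv^{(l)})\leq\frac{m\tau_l}{t_l^m}\leq m\delta^{1-m}\Big(\frac{\tau_l}{t_l}\Big)^m\leq m\delta^{1-m}\|\bq\|^m\,\dist(\bv^{(l)},\SA)^m.
$$
Thus $\bu$ is a flat zero orthogonal to $\bq$, a contradiction.
\end{proof}

We close this section with the facts on semialgebraic sets that we need; see \cite[Chapters 2, 8 and 9]{BCR98}.
\begin{itemize}
\item[(S1)] A set defined by a first-order formula in semialgebraic data is semialgebraic. Semialgebraic maps do not increase dimension, and injective ones preserve it. If every fibre of a semialgebraic map $X\to Y$ has dimension at most $d$, then $\dim X\leq\dim Y+d$.
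\item[(S2)] A semialgebraic function on an interval is analytic outside a finite set and has one-sided limits in $[-\infty,\infty]$.
\item[(S3)] A semialgebraic set has finitely many components, each connected by continuous semialgebraic paths. A compact semialgebraic set is homeomorphic to a finite simplicial complex.
\item[(S4)] (Hardt's theorem.) If $\phi:X\to\R$ is continuous and semialgebraic, then for some $\delta_0>0$ the set $\phi^{-1}((-\delta_0,0))$ is homeomorphic to a product $(-\delta_0,0)\times Y$, with $\phi$ corresponding to the first projection.
\end{itemize}

\section{Existence of Solutions}\label{Existence}

We first treat polyhedral cones and tensors that need not be symmetric.

\begin{theorem}\label{ThmFace}
Let $K$ be polyhedral and let $\A\in\T$ be $K$-copositive. There is a constant $c>0$ with the following properties.
\begin{itemize}
\item[\rm(i)] If $\bq\in\inte(\SA^*)$, $\bx\in\SOL(K,\bq,\A)$ and the smallest face containing $\bx$ is not critical, then
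\begin{equation}\label{bound}
\|\bx\|^{m-1}\leq c\|\bq\|.
\end{equation}
\item[\rm(ii)] For every $\bq\in\SA^*$, either $\TCP(K,\bq,\A)$ has a solution satisfying \eqref{bound}, or $\bq\in\cl(C_\A(G))$ for some critical face $G$.
\end{itemize}
In particular, $\SA^*\subseteq Q(K,\A)$ whenever $\cl(C_\A(G))\subseteq Q(K,\A)$ for every critical face $G$.
\end{theorem}

\begin{proof}
(i) Suppose that there is no such $c$. As $K$ has finitely many faces, there exist a noncritical face $G$, vectors $\bq^{(l)}\in\inte(\SA^*)$ and solutions $\bx^{(l)}\in\SOL(K,\bq^{(l)},\A)$ in the relative interior of $G$ with $\|\bx^{(l)}\|^{m-1}>l\|\bq^{(l)}\|$. The scaling $(\bx,\bq)\mapsto(t\bx,t^{m-1}\bq)$, $t>0$, preserves all of this. So we may assume $\|\bx^{(l)}\|=1$, $\bq^{(l)}\to\bo$ and $\bx^{(l)}\to\bu\in G$.

The vectors $F(\bx^{(l)})+\bq^{(l)}$ lie in $K^*\cap G^\perp$, and so does their limit $F(\bu)$. Hence $\bu\in\SA\setminus\{\bo\}$. Since these vectors are orthogonal to $\bu$,
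$$
\bu^\top F(\bx^{(l)})=-\bu^\top\bq^{(l)}<0.
$$
Thus $G$ is critical, a contradiction.

(ii) Fix $\bp\in\inte(K^*)$ and let $\bq^{(l)}:=\bq+\bp/l\in\inte(\SA^*)$. Lemma \ref{LemGP} provides $\bx^{(l)}\in\SOL(K,\bq^{(l)},\A)$. Along a subsequence, the smallest face containing $\bx^{(l)}$ is a fixed face $G$, and then $\bq\in\cl(C_\A(G))$. If $G$ is not critical, this subsequence is bounded by (i). Any accumulation point of it solves $\TCP(K,\bq,\A)$ and satisfies \eqref{bound}.
\end{proof}

The last condition of the theorem holds if the complementary cones are closed, and also if $Q(K,\A)$ is closed. With Lemma \ref{LemGP}, it therefore recovers \cite[Theorem 4.1]{YLH} and \cite[Corollary 7.3]{G17}. With Lemma \ref{LemClasses}, it gives the following unconditional result.

\begin{corollary}\label{CorClasses}
Let $K$ be polyhedral and let $\A$ be $K$-copositive. In each of the cases {\rm(a)--(e)} of Lemma \ref{LemClasses}, $\TCP(K,\bq,\A)$ has a solution satisfying \eqref{bound} for every $\bq\in\SA^*$. For $\bq\in\inte(\SA^*)$, all solutions satisfy \eqref{bound}.
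\end{corollary}

\begin{remark}
Solvability in case (a) is the classical LCP theorem. Normalizing a sequence of solutions and testing against the limit direction is also a classical device \cite{CPS92,GP92}. Solvability in case (b), without the bound, can alternatively be derived by minimizing $f$ on $\{\bx\in K\mid\bq^\top\bx=-1\}$ and using the cubic Frank--Wolfe theorem of Andronov, Belousov and Shironin; see \cite{K19}.
\end{remark}

For symmetric tensors, we have a second criterion which needs no polyhedrality.

\begin{theorem}\label{ThmFlat}
Let $\A$ be symmetric and $K$-copositive. If $\bq\in\SA^*$ is orthogonal to no flat zero, then $\TCP(K,\bq,\A)$ has a solution. In particular, every tensor in $E^s_m(K)$ has a flat zero.
\end{theorem}

\begin{proof}
If $\bq\in K^*$, then $\bo$ is a solution. Otherwise $\bq^\top\bx<0$ for some $\bx\in K$, and the function $\phi$ in \eqref{phi} is negative at $t\bx$ for small $t>0$. By Lemma \ref{LemLevel}, $\phi$ attains its minimum on $K$. Since $\nabla\phi=F+\bq$, the optimality condition at a minimizer is \eqref{TCP}.
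\end{proof}

The following example gives, for every $m\geq3$ and $n\geq2$, a family of codimension two in $\Sym$ that is covered by Theorem \ref{ThmFlat} and violates the closedness hypotheses of \cite{YLH,G17}.

\begin{exam}\label{ExNotClosed}
Let $K=\R^n_+$, $a>0$, $\ell:=x_1-ax_2$ and $\bu:=a\be_1+\be_2$. Consider the symmetric tensor with
$$
f=\ell^2g+r,\qquad g:=x_2\,h(x_1,x_2).
$$
Here $h$ is a binary form of degree $m-3$ with all coefficients positive, and $r$ is a combination, with positive coefficients, of all monomials of degree $m$ that involve some of $x_3,\ldots,x_n$. The pair $(a,h)$ has $m-1$ parameters, while binary forms of degree $m$ have $m+1$. So the family has codimension two. The set $\SA$ consists of the rays through $\be_1$ and $\bu$, and $f$ grows at least quadratically away from them. Hence $\SA^*\subseteq Q(K,\A)$ by Theorem \ref{ThmFlat}.

We claim that $\bq:=-\be_1+a\be_2$ lies in $\cl(Q(K,\A))\setminus Q(K,\A)$. A solution $\bx$ would be nonzero, so $w_i>0$ and $x_i=0$ for $i\geq3$. From $F_1(\bx)\geq1$ we get $x_2\ell(\bx)\neq0$, and complementarity gives $\ell(\bx)=f(\bx)>0$. Thus $x_1,x_2>0$ and $w_1=w_2=0$. This contradicts $m\,\bu^\top\bw=\ell(\bx)^2\,\bu^\top\nabla g(\bx)>0$. On the other hand,
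$$
\bx_t:=t\bu+\frac{m}{2g(\bu)t^{m-2}}\,\be_1
$$
solves the problem for $\bq_t:=-F_1(\bx_t)\be_1-F_2(\bx_t)\be_2$. At $\bx_t$ we have $2\ell g\to m$ and $\ell^2\nabla g\to\bo$ as $t\to\infty$. Therefore $\bq_t\to\bq$.
\end{exam}

The next example, adapted from the familiar polynomial $(xy-1)^2+x^2$, shows that growth of order exactly $m$ is not sufficient.

\begin{exam}\label{ExQuartic}
Let $K=\R^3_+$, $m=4$, $r:=x_1x_2+x_1x_3-x_3^2$, and let $\A$ be symmetric with
$$
f=r^2+x_1^2x_3^2+x_1^4+x_3^4.
$$
Then $\SA=\R_+\be_2$, $f(\bx)\geq\frac12\dist(\bx,\SA)^4$ on $K$, and $\bq:=-\be_3\in\SA^*$. Suppose that $\bx$ is a solution. Since $F$ vanishes on $\SA$, we have $\bx\notin\SA$, and so $x_3=f(\bx)>0$. Moreover,
$$
2w_1=r(x_2+x_3)+x_1x_3^2+2x_1^3,\qquad 2w_2=rx_1.
$$
If $x_1=0$, then $w_1<0$. If $x_1>0$, then $w_2\geq0$ forces $r\geq0$, whence $x_1w_1>0$. So no solution exists.
\end{exam}

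\section{Topological Properties and Stability}\label{Top}

We now measure the set of exceptional tensors, and then examine perturbations of the data.

\subsection{Topological properties}

Put
$$
k:=\lceil m/2\rceil,\qquad \kappa:=2k-1,
$$
so that $\kappa=m-1$ for even $m$ and $\kappa=m$ for odd $m$. The following is our main result. Semialgebraic cones include all polyhedral cones, the second-order cone and the positive semidefinite cone.

\begin{theorem}\label{ThmCodim}
Let $K\subset\R^n$ be a proper cone.
\begin{itemize}
\item[\rm(i)] If $K$ is semialgebraic, then the symmetric $K$-copositive tensors with a flat zero form a semialgebraic set of codimension at least $\kappa$ in $\Sym$.
\item[\rm(ii)] If $m\geq4$ and $n\geq3$, then $E_m^s(K)$ contains a semialgebraic set of codimension $\kappa$ in $\Sym$.
\end{itemize}
Consequently, if $K$ is semialgebraic, $m\geq4$ and $n\geq3$, then $E^s_m(K)$ is semialgebraic of codimension exactly $2\lceil m/2\rceil-1$.
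\end{theorem}

\begin{proof}
The last assertion follows from (i), (ii), (S1) and Theorem \ref{ThmFlat}. There are no flat zeros when $n=1$, so let $n\geq2$. Choose coordinates with $x_n>0$ on $K\setminus\{\bo\}$. Then
$$
\Omega:=\{\bz\in\R^{n-1}\mid(\bz,1)\in K\}
$$
is compact and convex with nonempty interior. We identify a symmetric tensor with the polynomial $g(\bz):=f(\bz,1)$, which is an arbitrary polynomial of degree at most $m$.

\medskip
(i) The set in question is semialgebraic by (S1). For $1\leq j\leq n-1$, let $J_j$ be the projection of $\Omega$ on the $j$-th axis, and define
$$
\psi_{g,j}(s):=\min\{g(\bz)\mid\bz\in\Omega,~z_j=s\},\qquad s\in J_j.
$$
Let $D_j$ be the semialgebraic set of all $g$ such that, for some $\sigma\in J_j$,
\begin{equation}\label{flat1}
\psi_{g,j}\geq0~\text{ on }J_j\qquad\text{and}\qquad\liminf_{s\to\sigma,\,s\neq\sigma}\frac{\psi_{g,j}(s)}{|s-\sigma|^m}<\infty.
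\end{equation}
Suppose that the tensor of $g$ has a flat zero. By homogeneity, there are $\bz^{(l)}\to\bar\bz$ in $\Omega$ with $\bz^{(l)}\neq\bar\bz$ and $g(\bz^{(l)})=O(\|\bz^{(l)}-\bar\bz\|^m)$. Along a subsequence, $|z^{(l)}_j-\bar z_j|=\|\bz^{(l)}-\bar\bz\|_\infty$ for a fixed $j$. Then \eqref{flat1} holds with $\sigma=\bar z_j$. So it suffices to prove $\dim D_j\leq N-\kappa$.

Let $W$ be the $(m+1)$-dimensional space of polynomials in $z_j$ alone of degree at most $m$. Fix any $g$, write $\psi:=\psi_{g,j}$, and consider
$$
Y:=\{p\in W\mid g+p\in D_j\}.
$$
Observe that $\psi_{g+p,j}=\psi+p$. By (S2), $\psi$ is analytic outside a finite set $\Sigma$, in which we include the endpoints of $J_j$. Let $p\in Y$, and let $\sigma$ be a point as in \eqref{flat1} for $g+p$. Since one-sided limits exist, $(\psi+p)(s)=O(|s-\sigma|^m)$ on at least one side of $\sigma$.

Suppose first that $\sigma\in\Sigma$. Two polynomials $p$ with the same $\sigma$ and the same side differ by a multiple of $(s-\sigma)^m$. All such $p$ therefore lie on finitely many lines.

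Suppose next that $\sigma\notin\Sigma$. Then $\psi+p$ is analytic and nonnegative on both sides of $\sigma$. Its order of vanishing is at least $m$ and is even or infinite, so it is at least $2k$. Hence
$$
p^{(i)}(\sigma)=-\psi^{(i)}(\sigma),\qquad i=0,\ldots,\kappa.
$$
As $\kappa\leq m$, these equations define an affine subspace of $W$ of dimension $m-\kappa$ for each $\sigma$. As $\sigma$ varies, these subspaces fill a set of dimension at most $m+1-\kappa$.

Since $1\leq m+1-\kappa$, the two cases give $\dim Y\leq m+1-\kappa$. Applying (S1) to the quotient map $D_j\to\Sym/W$, we obtain
$$
\dim D_j\leq(N-m-1)+(m+1-\kappa)=N-\kappa.
$$

\medskip
(ii) Write $\bz=(s,\by)\in\R\times\R^{n-2}$. We proceed in four steps.

{\it Step 1: a model polynomial.} Let
$$
g_0(s,\by):=(y_1-s^2)^2+(1+s)s^{2k-4}y_1^2+\sum_{i=2}^{n-2}y_i^2.
$$
Its degree is $\max\{4,2k-1\}\leq m$. For $|s|<1$ it is strongly convex in $\by$, its minimizer in $\by$ has norm at most $s^2$, and
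$$
\min_\by g_0(s,\by)=s^{2k}\rho_0(s),\qquad\rho_0(s):=\frac{1+s}{1+(1+s)s^{2k-4}}.
$$
The pair $(\rho_0(0),\rho_0'(0))$ equals $(\frac12,\frac14)$ for $k=2$ and $(1,1)$ for $k\geq3$. Fix $b\in(0,1)$ such that $\rho_0>0$ and $\rho_0'>0$ on $[-b,b]$.

{\it Step 2: the position of $\Omega$.} For a polynomial $g$ and a number $\sigma$, consider the following condition on $\bz=(s,\by)\in\Omega$:
\begin{equation}\label{VI}
s\geq\sigma\quad\text{and}\quad\big((s-\sigma)\nabla g(\bz)-mg(\bz)\be_1\big)^\top(\bz'-\bz)\geq0\quad\forall\,\bz'\in\Omega.
\end{equation}
We claim that, in suitable coordinates, no boundary point of $\Omega$ satisfies \eqref{VI} for $(g,\sigma)=(g_0,0)$.

Every affine change of $\bz$ comes from a linear change of $\bx$. Put the origin in the interior of $\Omega$, then rotate and scale so that a point of $\Omega$ farthest from the origin is $(b,\bo)$. Call the resulting set $\Omega_1$, and let $\Omega_R:=\{(s,R\by)\mid(s,\by)\in\Omega_1\}$. These sets lie in $\{|s|\leq b\}$ and contain $[0,b)\times\{\bo\}$ in their interiors. Each point of $H:=[0,b)\times\R^{n-2}$ thus has a neighborhood contained in $\Omega_R$ for all large $R$.

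Suppose that, for a sequence $R\to\infty$, a boundary point $\bz_R=(s_R,\by_R)$ of $\Omega_R$ satisfies \eqref{VI} with $\Omega=\Omega_R$ and $(g,\sigma)=(g_0,0)$. If $s_R=0$, then $\by_R\neq\bo$, so $g_0(\bz_R)>0$ and $\bz'=(b,\bo)$ violates \eqref{VI}. Hence $s_R>0$. The choice $\bz'=(s_R,\bo)$ gives $\by_R^\top\nabla_\by g_0(\bz_R)\leq0$, which implies $\|\by_R\|\leq s_R^2$. So a subsequence of $\{\bz_R\}$ converges to some $\bar\bz$. This limit cannot be in $H$, so its first coordinate is $b$.

In the limit, the inequality in \eqref{VI} holds at $\bar\bz$ for all $\bz'\in\cl(H)$. Therefore $\nabla_\by g_0(\bar\bz)=\bo$ and
$$
0\geq b\,\partial_sg_0(\bar\bz)-mg_0(\bar\bz)=b^{2k}\big((2k-m)\rho_0(b)+b\rho_0'(b)\big)>0,
$$
which is absurd. The claim thus holds with $\Omega=\Omega_R$ for a large $R$, which we now fix. As the boundary of $\Omega$ is compact, no boundary point satisfies \eqref{VI} for any $(g,\sigma)$ sufficiently close to $(g_0,0)$.

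{\it Step 3: a family of codimension $\kappa$.} Choose $r>1$ such that $\Omega\subseteq Z:=[-b,b]\times\{\|\by\|\leq r\}$. Let $\mathcal H$ be the affine space of polynomials of degree at most $m$ whose coefficients of $1,s,\ldots,s^\kappa$ agree with those of $g_0$. Its dimension is $N-\kappa-1$.

For $h\in\mathcal H$ near $g_0$ and $|s|\leq b$, the function $h(s,\cdot)$ is strongly convex on $\{\|\by\|\leq r\}$ and has an interior minimizer $\eta_h(s)$. The value $\mu_h(s):=h(s,\eta_h(s))$ is semialgebraic in $(h,s)$, and it is smooth by the implicit function theorem. For $\sigma$ near $0$, define
\begin{equation}\label{family}
g(s,\by):=h(s,\by)-\sum_{i=0}^{\kappa}\frac{\mu_h^{(i)}(\sigma)}{i!}(s-\sigma)^i.
\end{equation}
By Taylor's formula,
$$
\min_{\|\by\|\leq r}g(s,\by)=(s-\sigma)^{2k}\rho(s),\qquad
\rho(s):=\frac1{\kappa!}\int_0^1(1-t)^\kappa\mu_h^{(2k)}\big(\sigma+t(s-\sigma)\big)\,dt.
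$$
As $(h,\sigma)\to(g_0,0)$, we have $g\to g_0$, and $\rho\to\rho_0$ in $C^1[-b,b]$. Restrict $(h,\sigma)$ to an open ball about $(g_0,0)$ so small that $\rho,\rho'>0$ on $[-b,b]$, $|\sigma|<b$, and the conclusion of Step 2 applies.

Then $g\geq0$ on $Z$, and its only zero there is $(\sigma,\eta_h(\sigma))$. So $g$ determines $\sigma$. It also determines $h$, since \eqref{family} changes only the coefficients that are fixed in $\mathcal H$. By (S1), the polynomials \eqref{family} form a semialgebraic set of dimension $N-\kappa$.

{\it Step 4: every member is exceptional.} The tensor $\A$ of such a $g$ is $K$-copositive. The vector $\bq:=\sigma\be_n-\be_1$ is orthogonal to $\SA$, so $\bq\in\SA^*$. Also $\bq\notin K^*$, because $(b,\bo)\in\Omega$. A solution of $\TCP(K,\bq,\A)$ would therefore have the form $t(\bz,1)$ with $t>0$ and $\bz=(s,\by)\in\Omega$. Conditions \eqref{TCP} then give
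\begin{equation}\label{slice}
s-\sigma=t^{m-1}g(\bz),\qquad\big(t^{m-1}\nabla g(\bz)-m\be_1\big)^\top(\bz'-\bz)\geq0\quad\forall\,\bz'\in\Omega.
\end{equation}
Multiplying the inequality by $g(\bz)\geq0$ yields \eqref{VI}. By Step 2, $\bz$ is interior to $\Omega$, and so $t^{m-1}\nabla g(\bz)=m\be_1$.

It follows that $\by=\eta_h(s)$. Hence $g(\bz)$ and $\partial_sg(\bz)$ are the value and the derivative of $(s-\sigma)^{2k}\rho(s)$. The derivative is nonzero, so $s>\sigma$. Finally, the first equation of \eqref{slice} gives
$$
0=(s-\sigma)\partial_sg(\bz)-mg(\bz)=(s-\sigma)^{2k}\big((2k-m)\rho(s)+(s-\sigma)\rho'(s)\big)>0.
$$
This contradiction shows that $\A\in E^s_m(K)$.
\end{proof}

A related count was made by Kozhasov and Lasserre \cite{KL22}, who showed that nonnegative forms on $\R^n$ with a degenerate zero lie in a set of codimension at least two. For cones that are not semialgebraic, we have the following substitute for part (i). Only boundary points of the cone of symmetric $K$-copositive tensors matter, since $\SA=\{\bo\}$ at its interior points.

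\begin{proposition}\label{PropAE}
Let $m\geq3$ and let $K$ be any proper cone. With respect to surface measure, almost every tensor on the boundary of the cone of symmetric $K$-copositive tensors has no flat zero, and hence is not exceptional.
\end{proposition}

\begin{proof}
By a theorem of McMullen \cite{M74}, almost every boundary point of a convex body belongs to a closed ball of positive radius contained in the body. We apply this to truncations of the cone. So let $\A=\B-r\mathcal N$, where $r>0$, $\|\mathcal N\|_F=1$, and the ball in $\Sym$ with center $\B$ and radius $r$ consists of $K$-copositive tensors.

For a unit vector $\bx\in K$, copositivity of $\B-r\bx^{\otimes m}$ gives $\B\bx^m\geq r$. If $\bu\in\SA$ is a unit vector, then $\mathcal N\bu^m\geq1$, so $\mathcal N=\bu^{\otimes m}$ by the Cauchy--Schwarz inequality. For unit vectors $\bx\in K$ near $\bu$, we get
$$
f(\bx)\geq r\big(1-(\bu^\top\bx)^m\big)\geq r(1-\bu^\top\bx)=\tfrac r2\|\bx-\bu\|^2.
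$$
Since $m>2$, the zero $\bu$ is not flat.
\end{proof}

We can now say exactly when copositivity alone suffices.

\begin{theorem}\label{ThmClass}
Let $K\subset\R^n$ be a proper cone.
\begin{itemize}
\item[\rm(i)] $E_m^s(K)=\emptyset$ if and only if $K$ is polyhedral and either $m\leq3$ or $n\leq2$.
\item[\rm(ii)] $E_m(K)=\emptyset$ if and only if $K$ is polyhedral and either $m=2$ or $n=1$.
\end{itemize}
\end{theorem}

\begin{proof}
In the listed cases there are no critical faces, so sufficiency follows from Theorem \ref{ThmFace}.

Suppose that $K$ is not polyhedral. Mirkil \cite{M57} proved that a closed convex cone is polyhedral if all its linear images in $\R^2$ are closed. So the image $M$ of $K$ under some map $\bx\mapsto(\ba^\top\bx,\bb^\top\bx)$ is not closed. A point of $\cl(M)\setminus M$ is a nonzero boundary point of the convex cone $\cl(M)$. After a linear change in $\R^2$, we may assume that this point is $(0,1)$ and that $\ba\in K^*$.

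The symmetric tensor $\A=\ba^{\otimes m}$ is then $K$-copositive. Each $\bu\in\SA$ has $\ba^\top\bu=0$, and hence $\bb^\top\bu\leq0$ because $(0,1)\notin M$. Thus $-\bb\in\SA^*$. A solution for $\bq=-\bb$ would give $\tau\ba-\bb\in K^*$ for some $\tau\in\R$. Then $\tau\xi_1-\xi_2\geq0$ for all $(\xi_1,\xi_2)\in\cl(M)$, which fails at $(0,1)$. So $\A\in E^s_m(K)$. Together with Theorem \ref{ThmCodim}(ii), this proves (i).

For (ii), it remains to treat $m\geq3$ and $n\geq2$. Choose coordinates $\bx=(\bv,t)\in\R^{n-1}\times\R$ with $\be_n\in\inte(K)\cap\inte(K^*)$, and let
$$
F(\bv,t):=t^{m-3}\big(t\bv,\,-\|\bv\|^2\big).
$$
Then $f\equiv0$. If $\bx\in K$, $q_n=0$ and $F(\bx)+\bq\in K^*$, then testing with $\be_n$ gives $\bv=\bo$, and so $F(\bx)=\bo$. Hence $\SA=\R_+\be_n$. The vector $\bq=\be_1\in\SA^*$ admits no solution, since $\be_1\notin K^*$.
\end{proof}

The growth of the codimension with the order is a consequence of symmetry, as the next result shows.

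\begin{proposition}\label{PropNonsym}
For $m\geq3$ and $n\geq2$, the set $E_m(\R^n_+)$ has codimension exactly two in $\T$.
\end{proposition}

\begin{proof}
By Theorem \ref{ThmFace}, an exceptional tensor has a critical face $G$. Let $\bu$ be a corresponding unit vector from Definition \ref{DefCrit}, with support $\beta$ of size $d$. If $d=1$, then $\dim G\geq2$ and $F(\bu)\in G^\perp$ force two entries of $\A$ to vanish.

Let $d\geq2$, and let $J$ be the $\beta\times\beta$ block of the Jacobian of $F$ at $\bu$. The components of $F(\bu)$ and $\nabla f(\bu)$ in $\beta$ vanish. By Euler's identity and \eqref{gradh}, $J\bu_\beta=J^\top\bu_\beta=\bo$. For fixed $\bu$, the linear map $\A\mapsto J$ is onto, because $(\bu^\top\bx)^{m-2}M\bx$ has Jacobian $M(I+(m-2)\bu\bu^\top)$ at $\bu$ for any matrix $M$. So $\A$ satisfies $2d-1$ independent linear conditions. As $\bu$ has $d-1$ parameters, these tensors lie in a set of codimension at least $d\geq2$.

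For the reverse inequality, take $a>0$, $\ell=x_1-ax_2$, $\bu=a\be_1+\be_2$ and $\bq=-\be_1+a\be_2$. Let all entries of $\A$ with some index at least $3$ be positive. On $x_3=\cdots=x_n=0$, require
$$
F_1=\ell\,(g+x_2h),\qquad aF_1+F_2=-\ell^2h,
$$
where $g$ and $h$ are binary forms of degrees $m-2$ and $m-3$ with all coefficients positive. On this plane $f=\ell^2g$, so $(F_1,F_2)$ determines $(a,g,h)$. This triple has $2m-2$ parameters, against $2m$ for a general pair $(F_1,F_2)$. Hence the family has codimension two.

Each member is copositive with $\SA\subseteq\R_+\bu$, so $\bq\in\SA^*$. A solution would be nonzero and have $x_i=0$ for $i\geq3$. Then $0\leq\bu^\top\bw=-\ell^2h$ gives $\ell=0$, and so $w_1=-1$, which is impossible.
\end{proof}

\subsection{Stability analysis}

The perturbation results \cite[Theorem 4.2]{YLH} and \cite[Theorem 4.3]{H20} require $\bq\in\inte(\SA^*)$ and copositive perturbed data. In the setting of Theorem \ref{ThmFlat}, both requirements can be dropped, provided that $\bo$ is not already a solution.

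\begin{theorem}\label{ThmStab}
Let $K$ be semialgebraic, let $\A$ be symmetric and $K$-copositive, and let $\bq\in\SA^*\setminus K^*$ be orthogonal to no flat zero. Then there are $\varepsilon,c>0$ such that $\TCP(K,\bp,\B)$ has a solution of norm at most $c$ for all $\bp\in\R^n$ and all $\B\in\T$ with
$$
\|\bp-\bq\|+\|\B-\A\|_F\leq\varepsilon.
$$
\end{theorem}

\begin{proof}
Let $\phi$ and $L_\delta$ be as in \eqref{phi}. We first show that $U:=\{\bx\in K\mid\phi(\bx)<0\}$ is contractible. It lies in the nonempty convex set $V:=\{\bx\in K\mid\bq^\top\bx<0\}$. On $V$, define
$$
\theta(\bx):=\Big(\frac{-\bq^\top\bx}{f(\bx)-\bq^\top\bx}\Big)^{1/(m-1)}\in(0,1].
$$
Since $\theta(\bx)^{m-1}f(\bx)\leq-\bq^\top\bx$, the map $\bx\mapsto\theta(\bx)\bx$ sends $V$ into $U$. Also, $t\bx\in U$ for $\bx\in U$ and $0<t\leq1$. The identity of $U$ is therefore homotopic to a map that factors through $V$, and so $U$ is contractible.

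Apply (S4) to $\phi$ on $K$. For $0<\delta<\delta_0$, the product structure moves $\{-\delta\leq\phi<0\}$ to the level $-\delta$, and so retracts $U$ onto $L_\delta$. Thus $L_\delta$ is nonempty and contractible. It is compact by Lemma \ref{LemLevel}. By (S3) and the Lefschetz fixed point theorem, every continuous map of $L_\delta$ into itself has a fixed point.

Next, $\phi$ takes finitely many values on $\SOL(K,\bq,\A)$. Indeed, let $\bx(\tau)$ be a continuous semialgebraic path in this set, differentiable at an interior parameter $\tau_0$. The function $\tau\mapsto\nabla\phi(\bx(\tau_0))^\top\bx(\tau)$ is nonnegative and vanishes at $\tau_0$. Its derivative there, which is also that of $\phi(\bx(\tau))$, is zero. So $\phi$ is constant on each component, by (S2) and (S3). Fix $\delta\in(0,\delta_0)$ such that $-\delta$ is not one of these values.

Let $\Pi_K$ be the Euclidean projection onto $K$. For $\lambda>0$, the fixed points of
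$$
T_{\bp,\B}(\bx):=\Pi_K\big(\bx-\lambda(\B\bx^{m-1}+\bp)\big)
$$
are the solutions of $\TCP(K,\bp,\B)$. Write $T:=T_{\bq,\A}$. For $\bx\in K$, the projection satisfies
$$
\nabla\phi(\bx)^\top(T(\bx)-\bx)\leq-\lambda^{-1}\|T(\bx)-\bx\|^2,\qquad\|T(\bx)-\bx\|\leq\lambda\|\nabla\phi(\bx)\|.
$$
Since $\nabla\phi$ is Lipschitz on bounded sets, we can fix $\lambda$ so small that the usual descent inequality
$$
\phi(T(\bx))\leq\phi(\bx)-\frac1{2\lambda}\|T(\bx)-\bx\|^2
$$
holds on $L_\delta$. As $T$ has no fixed point on the level $-\delta$, we get $\phi(T(\bx))<-\delta$ on $L_\delta$. By compactness, the same holds for $T_{\bp,\B}$ when $(\bp,\B)$ is close to $(\bq,\A)$. Then $T_{\bp,\B}$ maps $L_\delta$ into itself and has a fixed point there. Take $c:=\max\{\|\bx\|\mid\bx\in L_\delta\}$.
\end{proof}

Combining this with Theorem \ref{ThmCodim}(i), we see that the solvable set usually reaches beyond $\SA^*$.

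\begin{corollary}
Let $K$ be semialgebraic. Every symmetric $K$-copositive tensor outside a semialgebraic set of codimension at least $2\lceil m/2\rceil-1$ satisfies
$$
\SA^*\subseteq Q(K,\A)\qquad\text{and}\qquad\SA^*\setminus K^*\subseteq\inte(Q(K,\A)).
$$
\end{corollary}

\section{Conclusions}\label{Con}

We have studied whether a copositive TCP is solvable on the whole dual cone $\SA^*$ without a closedness assumption. Over polyhedral cones, closedness matters only on critical faces. It can be omitted for symmetric third-order tensors and, on the orthant, for Z-tensors. It cannot be omitted in general, and we have identified all cones and orders for which it can. For symmetric tensors with $m\geq4$ and $n\geq3$ over a semialgebraic cone, the exceptions have codimension exactly $2\lceil m/2\rceil-1$. In the absence of flat zeros, solvability on $\SA^*\setminus K^*$ is moreover stable under all small changes of the data.

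\end{document}
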